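# Convex Computation of Reachable Sets for Uncertain Hybrid Systems Can Require Triply Exponential Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

An outer approximation of a backwards reachable set is useful only if it discards initial conditions that fail. For hybrid systems whose uncertain parameter is redrawn at every reset, Mohan, Shia and Vasudevan compute such approximations with semidefinite programs indexed by a polynomial degree. This paper bounds the degree needed for volume error $\varepsilon$ at horizon $T$. A fixed planar system with transversal guards requires degree $(1/\varepsilon)^{2^{\Omega(T)}}$ for small $\varepsilon$. A fixed system with constant vector fields, one guard parallel to the flow and a convex target requires degree $(1/\varepsilon)^{2^{2^{\Omega(T)}}}$. The hierarchy converges in volume to the true reachable set on both systems, and the lower bounds apply to every polynomial certificate, whether or not its inequalities are proved by sums of squares. Upper bounds of the same two forms are proved for convergence to the limit of the hierarchy. They assume polynomial flows, rational data, resets that land away from the guards, and a lower mass bound on the parameter distributions.

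## 1 Introduction

A legged robot meets a new terrain height or friction coefficient at every contact. To analyse it, one wants the initial conditions that reach a target for every sequence of these parameters, called the *uncertain backwards reachable set*. Building on occupation measure methods [2, 3], Mohan, Shia and Vasudevan [1] make this problem convex by averaging over the parameter at each reset. They obtain outer approximations from polynomials of increasing degree $d$, but give no rate of convergence. Since $d$ determines the size of the semidefinite program, it is natural to ask how good a rate could be added to their result.

Rates are known for related hierarchies, including those for optimal control, exit locations and volumes [4, 5]. For static polynomial optimization, lower bounds go back to Stengle [6], polynomial upper bounds are given in [7], and a recent announcement [8] gives the error $O(d^{-2}\log^4 d)$ for every Archimedean problem. In that setting the exponent of convergence is therefore universal. Negative results for reachability are of other kinds. Polynomial certificates of almost sure reachability may not exist on an infinite horizon [9], and sampling methods may need a number of samples that is singly exponential in the horizon [10]. We know of no earlier degree bound, upper or lower, for the hierarchy of [1].

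This paper shows that no universal exponent exists for that hierarchy. Under Assumptions 2 and 3 below, and for large $T$ and small $\varepsilon$, the worst-case degree needed to come within $\varepsilon$ of its limit is

$$
(1/\varepsilon)^{2^{\Theta(T)}}\ \text{ with transversal guards},\qquad (1/\varepsilon)^{2^{2^{\Theta(T)}}}\ \text{ with general guards}.
$$

The constants in the upper bounds depend on the system. Each lower bound is attained by one system that does not change with $T$.

The cause is the averaging. All outcomes are scored by the same terminal polynomial, so a successful outcome can hide one that fails narrowly. This happens even when the only uncertainty is a single toss of a fair coin. The third exponential appears when a trajectory can run along a guard. The relaxation then acts as a player who chooses when to reset, and these choices alternate with the random draws.

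The construction that exploits this alternation adapts the midpoint recursion used by Davenport and Heintz [11] for quantifier elimination. The use of Chebyshev growth in degree lower bounds is classical, as in [6]. The upper bounds follow the general plan of [4, 5]: approximate a value function, make the inequalities strict, and apply an effective Positivstellensatz.

Section 2 describes the systems, the two examples and the problem; Section 3 proves the lower bounds; Section 4 proves the upper bounds; Section 5 extends the larger lower bound to free terminal time and to control inputs; and Section 6 concludes. The appendix constructs the certificates used in Section 4.

## 2 Preliminaries

This section fixes the class of systems and the measure of error.

### 2.1 Notation

The horizon $T$ and the degree $d$ are positive integers, and $\mathcal T=[0,T]$. Lebesgue measure, summed over modes, is denoted by $\lambda$. Logarithms are natural. The letters $C$ and $c$ denote positive constants that depend only on the system and its target, and may change from line to line.

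### 2.2 Quasi-Uncertain Hybrid Systems

The following is the polynomial case of the class studied in [1].

**Definition 1.** A *quasi-uncertain hybrid system* has finitely many modes $j$ and directed edges $e=(j,k)$.

- Mode $j$ has a compact domain $D_j\subset\mathbb R^{n_j}$, a probability measure $\mu_j$ with compact support $\Theta_j$, and a polynomial vector field $f_j(x,\theta)$.
- Edge $e=(j,k)$ has a compact guard $G_e\subset\partial D_j$ and an injective polynomial reset $R_e:G_e\to D_k$.
- Mode $j$ has a compact, possibly empty, target $Y_j\subset D_j$. The target and the guards of a mode are pairwise disjoint.

Whenever an execution starts in or is reset into mode $j$, a fresh $\theta$ is drawn from $\mu_j$. The state follows $f_j(\cdot,\theta)$ until it first meets a guard, where it is reset. The execution *succeeds* if it stays in the domains and lies in the target at time $T$. We omit $\theta$ when $\Theta_j$ is a point.

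An *arc* is a solution segment contained in $D_j$. It may pass through guard points. The guards are *transversal* if no arc of positive duration starts on a guard, as happens when the vector field points strictly outward there.

**Assumption 2.** The domains, parameter sets, guards and targets are basic semialgebraic sets, each described with a ball constraint. No reset image meets a guard.

This assumption holds throughout. It gives a positive minimum time between resets, so there are no Zeno executions. The next one is used only for the upper bounds.

**Assumption 3.** The flows $\Phi_j(s,x,\theta)$ are polynomial. The flows, the resets and the descriptions of the sets have rational coefficients. There are $c_0\in(0,1]$ and $m\ge1$ such that every ball of radius $r\le1$ centred in $\Theta_j$ has $\mu_j$-measure at least $c_0r^m$.

Both of the following examples satisfy both assumptions.

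**Example 4 (Toss and cube).** There are two modes, each with states $(x,s)\in[-1,1]\times[0,1]$, and

$$
f_1=(\theta,-1),\qquad f_2=(0,-1).
$$

Each mode has the transversal guard $\{s=0\}$, which is reset into mode 2 by $(x,0)\mapsto(x^3,1)$. The target is $Y_2=[0,1]\times[\frac14,\frac12]$. The parameter is either a fair sign or uniform on $[-1,1]$.

**Example 5 (Bisection).** There are four modes. Coordinates not listed under the dynamics are constant.

| Mode | State and domain | Dynamics | Guards and resets |
|---|---|---|---|
| 1 | $(x,s)\in[0,1]^2$ | $\dot s=1$ | At $s=1$, go to $(x,0,-4,0)$ in mode 2. |
| 2 | $(x,z,y,h)\in[0,1]^2\times[-4,2]\times[0,1]$ | $\dot y=1$ | At $h=0$, $0\le y\le1$, go to $(x,z,y,h,0)$ in mode 3. At $y=2$, go to $(x,z,h)$ in mode 4. |
| 3 | $(x,z,y,h,s)\in[0,1]^4\times[-1,1]$ | $\dot s=\theta$ | At $s=-1$, go to $(x,y,z-4,h)$ in mode 2. At $s=1$, go to $(y,z,x-2,h)$ in mode 2. |
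| 4 | $(x,z,h)\in[0,1]^3$ | at rest | None. |

The target is $Y_4=\{z\ge x^2\}$. The parameter equals $1$ with any fixed probability $p\in(0,1)$, and equals $-1$ otherwise.

The two faces in mode 3 form a single guard. Linear interpolation in $s$ makes its reset polynomial. The reset is injective because its third coordinate lies in $[-4,-3]$ on one face and in $[-2,-1]$ on the other. Only $G_{(2,3)}$ fails to be transversal.

### 2.3 Problem Description

Let $X_0$ be the set of initial states from which every execution succeeds. Write $\mathcal L_j=\partial_t+f_j\cdot\nabla_x$ and $\bar u_j=\int u_j\,d\mu_j$. A *certificate of degree $d$* is a family of polynomials $u_j(t,x,\theta)$ and $w_j(x)$ of degree at most $d$ such that

$$
\begin{aligned}
u_j(T,\cdot)&\ge0 &&\text{on } Y_j\times\Theta_j,\\
-\mathcal L_ju_j&\ge0 &&\text{on } \mathcal T\times D_j\times\Theta_j,\\
u_j(t,x,\theta)-\bar u_k(t,R_{(j,k)}(x))&\ge0 &&\text{on } \mathcal T\times G_{(j,k)}\times\Theta_j,\\
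w_j\ge0,\qquad w_j-1-\bar u_j(0,\cdot)&\ge0 &&\text{on } D_j.
\end{aligned}\tag{1}
$$

These are the constraints of the dual program $(D)$ of [1], with $u_j=v_j+q$. The *cost* of a certificate is $\sum_j\int_{D_j}w_j\,d\lambda$, and its outer approximation is $\{w\ge1\}$. The semidefinite program $(D_d)$ minimizes the cost, requiring each left side in (1) to lie in the degree-$d$ truncated quadratic module of the set shown. The interval $\mathcal T$ is described by $t(T-t)\ge0$.

If an arc with parameter $\theta$ leads from $(t,x)$ to $(t',y)$ with $0\le t\le t'\le T$, then (1) gives

$$
u_j(t,x,\theta)\ \ge\ u_j(t',y,\theta)\ \ge\ \bar u_k(t',R_{(j,k)}(y)),\tag{2}
$$

where the second inequality applies when $y\in G_{(j,k)}$.

Nothing in (2) requires the arc to stop at the first guard point it meets. Consider therefore a player who, after each draw and without knowing later draws, selects an arc that ends on a guard or at time $T$. Let $\hat X_0\supset X_0$ be the set of initial states from which this player can force success. With transversal guards the player has no choice, and $\hat X_0=X_0$.

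Induction on the number of remaining resets, using (2), gives $w\ge1$ on $\hat X_0$. Every certificate therefore satisfies

$$
\lambda\big(\{w\ge1\}\setminus\hat X_0\big)\le\text{cost}-\lambda(\hat X_0).\tag{3}
$$

The quantity studied in this paper is

$$
d^*(T,\varepsilon)=\min\{d:\ (D_d)\text{ has a feasible point of cost at most }\lambda(\hat X_0)+\varepsilon\}.
$$

The lower bounds are proved for the left side of (3) and the upper bounds for the right side, so they hold for either notion of error. In the examples, the distinction between the two reachable sets does not affect the error.

**Lemma 6.** *In Examples 4 and 5, $\lambda(\hat X_0\setminus X_0)=0$. In Example 5, no state of mode 1 with $x>0$ belongs to $\hat X_0$.*

*Proof.* Example 4 has transversal guards. In Example 5 the player has no choice in mode 4. There is also none in modes 2 and 3 when $h>0$, because $h$ is conserved.

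A state of mode 1 with $x>0$ enters mode 2 with $x>0$ and $z=0$. Whichever $y$ the player selects, one draw preserves these two properties: $\theta=-1$ if $y=0$, and $\theta=1$ if $y>0$. Along these draws the target is never reached. ∎

**Remark 7.** In general the distinction matters. If the first reset of Example 5 is changed to $(x,1,-4,0)$, the player wins from all of $D_1$ by running to $y=2$. True executions from $D_1$ are always reset at $y=0$ and never reach mode 4. The convergence to $X_0$ stated in [1] thus needs an additional hypothesis, such as transversality.

## 3 Lower Bounds

The results of this section use only the pointwise inequalities (1). We begin with two consequences of classical polynomial inequalities [12].

**Lemma 8.** *Let $g$ be a polynomial of degree at most $d$ that is nonnegative on $[0,1]$, with maximum $g^*$ there. Then*

$$
\int_0^1g\ge\frac{g^*}{8d^2},\qquad g(-\rho)\ge-2d^2\rho\,g^*\quad\text{for }0\le\rho\le d^{-2}.
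$$

*Proof.* Markov's inequality gives $|g'|\le2d^2g^*$ on $[0,1]$. Hence $g\ge g^*/2$ on an interval of length $1/(4d^2)$, which proves the first bound.

Since $|2g-g^*|\le g^*$ on $[0,1]$, the extremal growth of Chebyshev polynomials gives

$$
|2g(-\rho)-g^*|\le g^*\cosh\big(2d\operatorname{arsinh}\sqrt\rho\big)\le g^*\big(1+2\sinh^2(d\sqrt\rho)\big)\le g^*(1+4d^2\rho).
$$

The second bound follows. ∎

### 3.1 Transversal guards

In Example 4, put $M=3^T$ and

$$
S=\{(x,s)\in D_1:\ \tfrac14\le s\le\tfrac12,\ 0\le x<s\},\qquad \lambda(S)=\tfrac3{32}.
$$

An execution from $(x,s)\in S$ is reset $T$ times and ends at $((x+\theta s)^M,s)$. It fails when $\theta=-1$, so $S\cap X_0=\emptyset$.

**Theorem 9.** *Consider any certificate of degree $d$ for Example 4.*

*(a) If $\theta$ is a fair sign, then*

$$
\lambda\big(S\cap\{w_1<1\}\big)\le\frac{\log(6Md)}{2M}.
$$

*(b) If $\theta$ is uniform on $[-1,1]$, then $\lambda(S\cap\{w_1\ge1\})\ge d^{-4/M}/64$. Consequently*

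$$
d^*(T,\varepsilon)\ge(64\varepsilon)^{-3^T/4}.
$$

In case (a), every point of $S$ fails with probability $1/2$. Yet discarding half of $S$ requires $d\ge e^{3M/32}/(6M)$, which exceeds $10^{26}$ after six resets.

The proof uses an estimate of Beurling [13, p. 96], in the form stated in [14, Eqn. (2.2)]. For an entire function $\phi$, write $\|\phi\|_r=\max_{|z|=r}|\phi(z)|$. Let $0<r_1<r_2$ and $0<\beta<\|\phi\|_{r_1}$. Let $I$ be the set of $r\in(r_1,r_2)$ with $\min_{|z|=r}|\phi(z)|\le\beta$. Then

$$
\log\frac{\|\phi\|_{r_2}}\beta>\frac12\exp\Big(\frac12\int_I\frac{dr}r\Big)\log\frac{\|\phi\|_{r_1}}\beta.\tag{4}
$$

*Proof of Theorem 9.* Fix $s\in[\frac14,\frac12]$ and let $\phi(z)=u_2(T,z,s)$. This polynomial has degree at most $d$ and is nonnegative on $[0,1]$. By (1) and (2),

$$
w_1(x,s)-1\ge\int\phi\big((x+\theta s)^M\big)\,d\mu_1(\theta),\qquad 0\le x<s.\tag{5}
$$

(a) Let $E=\{x\in[0,s):w_1(x,s)<1\}$, and suppose that $E$ is nonempty. Put $r_0=s^M$ and $\beta=\max_{[-r_0,0]}|\phi|$. For $x\in E$, (5) gives

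$$
0\le\phi\big((s+x)^M\big)<-\phi\big(-(s-x)^M\big)\le\beta.\tag{6}
$$

Thus $\beta>0$. Since $\phi(0)\ge0$, the polynomial $\phi$ also has a zero $z_0\in[-r_0,0]$.

Set $r_1=4r_0$ and $r_2=2^Mr_0$. The maximum principle applied to $\phi(z)/(z-z_0)$ gives $\|\phi\|_{r_1}\ge3\beta$.

By Bernstein's growth inequality, a polynomial of degree at most $d$ bounded by $1$ on $[-1,1]$ has modulus at most $(2|\zeta|+1)^d$ at any $\zeta\in\mathbb C$. Substituting $\zeta=1+2z/r_0$ gives

$$
\|\phi\|_{r_2}\le(2^{M+2}+3)^d\beta\le 2^{2Md}\beta.
$$

Inserting these two estimates in (4) yields $\int_I dr/r\le2\log(3Md)$.

By (6), the set $E'=\{(s+x)^M:x\in E\}$ is contained in $[r_0,r_1]\cup I$. Since $s+x\le1$,

$$
M\lambda(E)\le M\int_E\frac{dx}{s+x}=\int_{E'}\frac{dr}r\le\log4+2\log(3Md)=2\log(6Md).
$$

Integration over $s$ proves (a).

(b) Let $a=s+x\in[\frac14,1]$ and $b=s-x$, and suppose that $0<b\le d^{-4/M}/16$. Then

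$$
\rho:=(b/a)^M\le4^{-M}d^{-4}\le\frac1{16Md^4}.
$$

Apply Lemma 8 to $g(\zeta)=\phi(a^M\zeta)$. Since $\zeta^{1/M-1}\ge1$ on $(0,1]$,

$$
\int_{-b}^a\phi(y^M)\,dy\ \ge\ \frac aM\int_0^1g(\zeta)\,d\zeta-2bd^2\rho g^*\ \ge\ \frac{(a-b)g^*}{8Md^2}\ \ge\ 0.
$$

By (5), $w_1(x,s)\ge1$. The points considered have area $d^{-4/M}/64$, and (3) gives the bound on $d^*$. ∎

**Remark 10.** The second exponential comes from the averaging. Unroll mode 2 into a chain of $T$ copies, with the target and no guard in the last one. The proof above is unchanged. For a fixed $\theta$, however, take $u=2^{-M}(x+\theta s)^M$ in mode 1, $u=2^{-M}x^{3^{T-i}}$ in the $i$th copy, and $w=1+u$. This certificate has degree $3^T$ and discards every point of $S$ that fails for that $\theta$.

### 3.2 General guards

In Example 5, the pair $(x,z)$ can be read as the claim that a chain of links $x_{i+1}\ge x_i^2$ leads from $x$ to $z$. The player names the midpoint of the chain, and the draw selects the half to be examined. After $N$ rounds, one link out of $2^N$ is tested.

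**Theorem 11.** *In Example 5, let $p\in(0,1)$, $N\ge3$, $T\ge6N+7$ and $L=2^{N-2}$. Every certificate of degree $d$ satisfies $w_1(x,s)\ge1$ at every point of $D_1$ with*

$$
0<x\le(2d)^{-2/(2^L-1)}.\tag{7}
$$

*Consequently*

$$
d^*(T,\varepsilon)\ge\tfrac12\,(1/\varepsilon)^{\left(2^{2^{N-2}}-1\right)/2}.
$$

*Proof.* Let $\phi(x,z)=u_4(T,x,z,0)$. It is nonnegative at all $(x,z)\in[0,1]^2$ with $z\ge x^2$. Let $\nu(i)$ be the number of ones in the binary expansion of $i$. We first show that

$$
u_2(t,x_0,x_{2^k},y,0)\ \ge\sum_{i=0}^{2^k-1}p^{\nu(i)}(1-p)^{k-\nu(i)}\,\phi(x_i,x_{i+1})\tag{8}
$$

for all $x_0,\dots,x_{2^k}\in[0,1]$, all $y\in[-4,-1]$ and all $0\le t\le T-6k-6$.

For $k=0$, follow the arc to $y=2$, which takes at most six time units. Reset to mode 4, wait until time $T$, and apply (2).

For $k\ge1$, follow the arc to $y=x_{2^{k-1}}$, which takes at most five time units, and reset to mode 3. One unit later the state returns to mode 2, with third coordinate in $[-4,-1]$. Its first two coordinates are $(x_0,x_{2^{k-1}})$ with probability $1-p$, and $(x_{2^{k-1}},x_{2^k})$ with probability $p$. Now (2) and the induction hypothesis give (8).

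Next we choose a chain from $x$ to $0$. Let $x$ satisfy (7), and put $\alpha=x^{2^{L-1}}$. Then

$$
\sigma:=\alpha^2/x=x^{2^L-1}\le\frac1{4d^2}.
$$

Let $z^*$ maximize $\phi(\alpha,\cdot)$ on $[\alpha^2,x]$. Define a chain with $2^N=4L$ links by

$$
\begin{aligned}
&x_0=x, &&x_i=x^{2^{i-1}}\quad(1\le i\le L),\\
&x_{L+1}=z^*, &&x_{L+i}=x^{2^{i-1}}\quad(2\le i\le L),\\
&x_i=0\quad(2L<i\le4L).
\end{aligned}
$$

Every link satisfies $x_{i+1}\ge x_i^2$ except link $2L$, which is $(\alpha,0)$. Link $L$ is $(\alpha,z^*)$. These two links have the same weight in (8), because $\nu(L)=\nu(2L)=1$.

The state $(x,s)$ enters mode 2 at time $1-s\le T-6N-6$. Applying (8) with $k=N$ and dropping nonnegative terms gives

$$
w_1(x,s)-1\ge p(1-p)^{N-1}\big(\phi(\alpha,z^*)+\phi(\alpha,0)\big).
$$

Finally, apply Lemma 8 to $g(\zeta)=\phi(\alpha,\alpha^2+\zeta(x-\alpha^2))$, with $\rho=\sigma/(1-\sigma)\le1/(3d^2)$. It gives $\phi(\alpha,0)\ge-\frac23\phi(\alpha,z^*)$. Hence $w_1(x,s)\ge1$.

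By Lemma 6 and (3), the error is at least the right side of (7). This gives the bound on $d^*$. ∎

No execution from $D_1$ ever enters the mode that contains the target. Nevertheless, at $T=43$ a certificate needs degree at least $2^{32766}$ to discard half of $D_1$. The bound does not depend on $p$, so tuning the distribution cannot help.

## 4 Upper Bounds

This section shows that both growth rates are the worst possible under the stated assumptions.

**Theorem 12.** *Under Assumptions 2 and 3, there is a constant $C$ such that the following hold for all integers $T\ge1$ and all $\varepsilon\in(0,\frac12]$.*

*(a) $d^*(T,\varepsilon)\le(1/\varepsilon)^{2^{2^{CT}}}$.*

*(b) If the guards are transversal, or if every $\Theta_j$ is a point, then $d^*(T,\varepsilon)\le(1/\varepsilon)^{2^{CT}}$.*

For large $T$ and $\varepsilon\le2^{-12}$, Theorems 11 and 9(b) match (a) and the transversal case of (b), up to the value of $C$. Part (b) also shows that, within this class, the third exponential requires both uncertainty and a nontransversal guard. By Lemma 6, the hierarchy converges in volume to $X_0$ in both examples.

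The proof compares the game of Section 2.3 with one that tolerates small errors. Choose a rational $F\ge1$ that bounds each $|f_j|$ within distance $1$ of $D_j\times\Theta_j$. Choose a rational $\tau\in(0,\frac14]$ such that all reset images are at distance at least $4F\tau$ from the guards. Put $K=\lceil T/\tau\rceil+2$.

Write $\xi=(t,x)$, with the mode regarded as part of the state. Resets leave $t$ unchanged. Define

$$
\Omega_j=\mathcal T\times D_j,\qquad \Gamma_j=(\{T\}\times Y_j)\cup\bigcup_k\big(\mathcal T\times G_{(j,k)}\big),\qquad \gamma(s)=(t+s,\Phi_j(s,x,\theta)).
$$

Points of $\{T\}\times Y_j$ are called *terminal*. For $0\le\delta\le\tau$, there is a *$\delta$-step* with parameter $\theta\in\Theta_j$ from $\xi\in\Omega_j$ to $\xi'\in\Gamma_j$ if, for some $s\ge0$,

$$
\operatorname{dist}(\gamma(r),\Omega_j)\le\delta\ \text{ for all }r\in[0,s],\qquad |\gamma(s)-\xi'|\le\delta.
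$$

Necessarily $s\le T+1$, so this relation is closed in $(\xi,\theta,\xi',\delta)$.

Let $W_0^\delta=\emptyset$. Let $\xi\in W_{k+1}^\delta$ if, for every $\theta$, some $\delta$-step from $\xi$ ends at a terminal point or at a guard point that is reset into $W_k^\delta$. Put

$$
A^\delta=\{x:(0,x)\in W_K^\delta\}.
$$

These sets increase with $\delta$. By induction and compactness, $\{(\xi,\delta):\xi\in W_k^\delta\}$ is closed. Exact resets are at least $4\tau$ apart, so a play has at most $K$ arcs. Therefore

$$
\bigcap_{\delta>0}A^\delta=A^0=\hat X_0.
$$

Lemma 14 in the appendix constructs certificates whose cost is close to $\lambda(A^\delta)$. The next lemma bounds the volume added by the tolerance.

**Lemma 13.** *Let the sets $V^\delta\subset D_j$ increase with $\delta\in(0,\tau]$, and let $V^0$ be their intersection. Suppose that $x\in V^\delta$ is expressed by a quantifier-free formula in $(x,\delta)$ with at most $2^B$ integer polynomials, whose degrees and coefficient bit lengths are at most the integer $B\ge2$. Then*

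$$
\lambda(V^\delta\setminus V^0)\le C\,2^BB\,\delta^{1/B}.
$$

*Proof.* Put $n=n_j$ and fix a box $Z\supset D_j\cup[0,1]^n$. Write each nonzero polynomial of the formula as $\delta^a(P_0(x)+\delta P_1(x,\delta))$ with $P_0\ne0$. Then $|P_1|\le C^B$ on $Z\times[0,1]$. Also $\max_Z|P_0|\ge B^{-B}$, because $P_0$ has integer coefficients and is nonzero somewhere on $\{0,1/B,\dots,1\}^n$.

The Remez inequality of Brudnyi and Ganzburg [15] states that

$$
\max_Z|P_0|\le\big(4n\lambda(Z)/\lambda(E)\big)^B\sup_E|P_0|
$$

for every $E\subset Z$ of positive measure. Thus $\{x\in Z:|P_0(x)|\le C^B\delta\}$ has measure at most $CB\delta^{1/B}$.

If $x$ lies outside these exceptional sets, every polynomial of the formula has constant sign on $\{x\}\times(0,\delta]$. For such $x$, membership in $V^\delta$ implies membership in $V^0$. ∎

We also use effective quantifier elimination [16, Theorem 14.16]. Consider a prenex formula with a bounded number of free variables and quantifier blocks of sizes $k_1,\dots,k_\omega$. Suppose it has $\ell$ integer polynomials of degree at most $\Delta\ge2$ and bit length at most $b$. Put $\Pi=\prod_i(Ck_i)$. Then it is equivalent to a quantifier-free formula with at most $(\ell\Delta)^\Pi$ polynomials, of degree at most $\Delta^\Pi$ and bit length at most $b\Delta^\Pi$.

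*Proof of Theorem 12.* Encode the mode by a real variable, and pad states and parameters to common dimensions. By Assumption 3 and quantifier elimination, the $\delta$-step relation has a fixed quantifier-free description, with $T$ among its variables.

(a) The definition of $W_{k+1}^\delta$ refers to $W_k^\delta$ only once. Hence $A^\delta$ has a formula with $2K$ blocks of bounded size and $O(K)$ polynomials of bounded degree and bit length $O(\log 2T)$. Lemma 13 applies with $B=2^{2^{CT}}$.

It follows that $\lambda(A^\delta\setminus\hat X_0)\le\varepsilon/2$ for $\delta=\varepsilon^{CB^2}$, if $C$ is large enough. Lemma 14, with accuracy $\varepsilon/2$, then gives

$$
d^*(T,\varepsilon)\le(1/\varepsilon)^{B^2\,2^{CT}}.\tag{9}
$$

This proves (a).

(b) If every $\Theta_j$ is a point, the quantifiers over $\theta$ can be made existential. There is then one block of size $O(K)$, so (9) holds with $B=2^{CT}$.

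Now suppose that the guards are transversal. Call $x$ *$\delta$-refuted* if there are states $\xi_i$, parameters $\theta_i$ of their modes and radii $r_i>0$, for $0\le i\le K$, such that $\xi_0=(0,x)$ and the following holds for each $i<K$:

> Every $\delta$-step with parameter $\theta_i$ that starts within $r_i$ of $\xi_i$ ends on a guard and is reset to within $r_{i+1}$ of $\xi_{i+1}$.

This condition has a fixed quantifier-free description. The set $V^\delta$ of states that are not $\delta$-refuted is therefore defined with one block of size $O(K)$. It increases with $\delta$. It contains $A^\delta$, since downward induction on $i$ shows that no point within $r_i$ of $\xi_i$ belongs to $W_{K-i}^\delta$.

We check that $\bigcap_{\delta>0}V^\delta=X_0$. By transversality, there is at most one $0$-step from a given state with a given parameter. If $x\notin X_0$, a failing execution supplies pairs $(\xi_i,\theta_i)$ for $0\le i\le l$, where $l<K$. For $i<l$, the unique $0$-step from $(\xi_i,\theta_i)$ is reset to $\xi_{i+1}$. There is no $0$-step from $(\xi_l,\theta_l)$.

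The step relation is closed, so for small $r_l$ and $\delta$ no $\delta$-step with parameter $\theta_l$ starts within $r_l$ of $\xi_l$. The pieces of each $\Gamma_j$ are disjoint compact sets, and the resets are continuous. Closedness and uniqueness therefore allow $r_{l-1},\dots,r_0$ to be chosen in turn, decreasing $\delta$ each time. Repeating the last triple for $i>l$ shows that $x$ is $\delta$-refuted.

Lemma 13 applied to $V^\delta$ now gives (9) with $B=2^{CT}$. ∎

## 5 Extensions

Theorem 11 carries over to two variants of the problem.

### 5.1 Free terminal time

The free terminal time formulation of [1, §5.1] imposes the first inequality of (1) at every $t\in\mathcal T$. This only shrinks the set of certificates. In Example 5, mode 4 is at rest, so reaching the target by time $T$ is the same as lying in it at time $T$. Theorem 11 therefore holds unchanged.

### 5.2 Control inputs

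The addition of control is proposed as future work in [1]. Following [2, 3], the second inequality of (1) is then required for every input value. In this setting, transversality no longer prevents the third exponential.

To see this, give mode 2 of Example 5 a clock $s\in[0,1]$, set to $0$ on entry. Use the dynamics $\dot s=1$, $\dot y=a$, with input $a\in[0,6]$. Replace the two guards of that mode by the transversal guards

$$
\{s=1,\ 0\le y\le1\}\qquad\text{and}\qquad\{s=1,\ y=2\},
$$

keeping their resets. Constant inputs reach every guard point used in the proof of (8), so $w_1\ge1$ still holds on the region (7). By the argument of Lemma 6, no causal controller succeeds from that region for all draws.

## 6 Conclusions

The hierarchy of [1] can require doubly exponential degree in the horizon when the guards are transversal, and triply exponential degree in general. Under Assumptions 2 and 3, both orders are sharp. The lower bounds use only pointwise inequalities, so a stronger Positivstellensatz cannot remove them.

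The examples are worst cases. One has a reset with a superattracting fixed point, and the other has a guard parallel to the flow. This paper does not determine the degree needed for generic systems, and its upper bounds do not cover nonpolynomial flows.

## Appendix: Existence of certificates

This appendix constructs the feasible points used in Section 4. We define a Lipschitz penalty function, show that it is small only on $A^\delta$, and approximate it by polynomials.

**Lemma 14.** *Under Assumptions 2 and 3, let $\delta\in(0,\tau]$ and $\varepsilon\in(0,\frac12]$. For some $d\le(\delta\varepsilon)^{-2^{CT}}$, the program $(D_d)$ has a feasible point of cost at most $\lambda(A^\delta)+\varepsilon$.*

*Proof.* Multiply $f_j$ by a smooth cutoff with values in $[0,1]$ that equals $1$ within distance $1/2$ of $D_j\times\Theta_j$ and vanishes beyond distance $1$. This leaves the $\delta$-steps unchanged. In Steps 1 and 2, $\gamma$ and $\mathcal L_j$ refer to the modified field.

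*Step 1: a penalty function.* Let $U=(U_j)$ be a family of continuous functions of $(\xi,\theta)$, defined on the whole space and with values in $[0,1]$. Put $\Psi_U(\xi')=0$ at terminal points and $\Psi_U(\xi')=\bar U_k(R_{(j,k)}\xi')$ on $\mathcal T\times G_{(j,k)}$. Define

$$
(\mathcal BU)_j(\xi,\theta)=\min\Big\{1,\ \inf_{s\ge0,\ \xi'\in\Gamma_j}\Big[\int_0^s\operatorname{dist}(\gamma(r),\Omega_j)\,dr+|\gamma(s)-\xi'|+\Psi_U(\xi')\Big]\Big\}.
$$

The integral is at least $1$ when $s\ge T+3$, so only smaller $s$ matter. The term $\Psi_U(\xi')$ does not depend on $(\xi,\theta)$. By Gronwall's inequality, $\mathcal BU$ is therefore $\Lambda$-Lipschitz with $\Lambda=e^{CT}$, whatever $U$ is.

The operator $\mathcal B$ is monotone and continuous under locally uniform convergence. Its iterates from the constant $1$ decrease, locally uniformly, to a $\Lambda$-Lipschitz fixed point $U$. Taking $s=0$ gives

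$$
U_j=0\ \text{ at terminal points},\qquad U_j\le\bar U_k\circ R_{(j,k)}\ \text{ on }\mathcal T\times G_{(j,k)}.\tag{10}
$$

Concatenating curves gives $U_j(\xi,\theta)\le\int_0^s\operatorname{dist}(\gamma(r),\Omega_j)\,dr+U_j(\gamma(s),\theta)$. Hence

$$
\mathcal L_jU_j\ge-\operatorname{dist}(\xi,\Omega_j)\quad\text{almost everywhere}.\tag{11}
$$

*Step 2: a small penalty implies membership in $A^\delta$.* Put $\Lambda_1=2\Lambda/c_0$. If $U_j(\xi,\theta)\ge\beta>0$ for some $\theta\in\Theta_j$, then $U_j(\xi,\cdot)\ge\beta/2$ on the ball of radius $\beta/(2\Lambda)$ about $\theta$. By Assumption 3,

$$
\bar U_j(\xi)\ge(\beta/\Lambda_1)^{m+1}.\tag{12}
$$

Define $\eta_0=\delta^2/(8F)$ and $\eta_{k+1}=(\eta_k/\Lambda_1)^{m+1}$. The curve $\gamma$ has speed at most $2F$. If it starts in $\Omega_j$ and reaches distance $\delta$ from $\Omega_j$, it spends at least $\delta/(4F)$ time units at distance at least $\delta/2$. Its integral penalty is then at least $\eta_0$.

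Suppose that $\xi\in\Omega_j$ and $\bar U_j(\xi)<\eta_{k+1}$. By (12), $U_j(\xi,\theta)<\eta_k\le\eta_0$ for every $\theta\in\Theta_j$. Since $U=\mathcal BU$, for every such $\theta$ there is a $\delta$-step from $\xi$ to some $\xi'$ with $\Psi_U(\xi')<\eta_k$.

Starting from $\bar U_j(0,x)<\eta:=\eta_K$, the player can thus make such steps until a terminal point is reached or $K$ steps have been made. A step from a reset image to a guard has $Fs\ge4F\tau-\delta$, so it advances time by at least $s-\delta\ge\tau$. As $(K-1)\tau>T$, the $K$ steps cannot all end on guards. Therefore, for $x\in D_j$,

$$
\bar U_j(0,x)<\eta\quad\Longrightarrow\quad x\in A^\delta.\tag{13}
$$

The recursion gives $\log(1/\eta)\le(m+1)^K\big(\log(1/\eta_0)+2\log\Lambda_1\big)$, and hence $\eta\ge\delta^{2^{CT}}$.

*Step 3: polynomial approximation.* We use the following form of [7, Theorem 1.7]. For a fixed nonempty set $X$ with an Archimedean description, there are a cube $Z\supset X$ and a constant $C$ such that every polynomial $g>0$ on $X$ lies in the quadratic module truncated at degree

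$$
C\Big((1+\deg g)\,\max_Z|g|\big/\min_Xg\Big)^C.\tag{14}
$$

The normalization in [7] is obtained by rescaling, and the univariate case by adding a dummy variable. Constraints on empty sets are omitted.

After time is rescaled to $[0,1]$, the sets in (1) do not depend on $T$. Fix boxes that contain the corresponding cubes and their images under the resets. All approximations below are made on these boxes.

Mollify $U_j$ at radius $r\le1$ in the original coordinates. This changes it by at most $\Lambda r$. By (11) and the Lipschitz continuity of the field, the mollified function $U_j^r$ satisfies $\mathcal L_jU_j^r\ge-C\Lambda r$ on $\Omega_j\times\Theta_j$. In the rescaled coordinates its $C^2$ norm is at most $CT^2r^{-2}$. Its tensor Bernstein polynomial of order $\ell$ therefore approximates it in $C^1$ to within $CT^2r^{-2}\ell^{-1/2}$.

Given $\kappa\in(0,\frac12]$, take $r=c\kappa/\Lambda$. We obtain polynomials $P_j$ of degree at most $(\Lambda T/\kappa)^C$ with

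$$
|P_j-U_j|\le\kappa,\qquad\mathcal L_jP_j\ge-\kappa\qquad\text{on }\Omega_j\times\Theta_j.\tag{15}
$$

*Step 4: strict feasibility.* The guards and the reset images are disjoint compact sets. By the Weierstrass theorem there are fixed polynomials $\psi_j(x)$ that are at least $3$ on the former and at most $0$ on the latter. For large $C$, the polynomials $\chi_j=\psi_j+C(T+1-t)$ satisfy the first three inequalities of (1) with margin $3$. By (10) and (15),

$$
u_j=(\kappa\chi_j-P_j)/\eta
$$

satisfies them with margin $\kappa/\eta$.

Let $\varepsilon'=\varepsilon/(1+4\sum_j\lambda(D_j))$. Take $\kappa=c\eta\varepsilon'/T$, with $c$ small enough that

$$
\bar u_j(0,\cdot)\le\varepsilon'-\bar U_j(0,\cdot)/\eta\quad\text{on }D_j.
$$

The function $H_j=\max\{0,1-\bar U_j(0,\cdot)/\eta\}$ takes values in $[0,1]$ and is $(\Lambda/\eta)$-Lipschitz. By (13), it vanishes on $D_j\setminus A^\delta$. Let $w_j-3\varepsilon'$ be a Bernstein polynomial within $\varepsilon'$ of $H_j$. Then the last two inequalities of (1) hold with margin $\varepsilon'$, and the cost is at most $\lambda(A^\delta)+\varepsilon$.

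For every left side in (1), the degree, the maximum modulus on its cube and the reciprocal of the margin are at most $(\Lambda T/(\eta\varepsilon))^C$. By (14), the certificate is feasible for $(D_d)$ for some $d$ of the same form. Since $\Lambda=e^{CT}$ and $\eta\ge\delta^{2^{CT}}$, the lemma follows. ∎
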